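# Curvature of the expected value function in complete integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the curvature of the expected value function of a complete (mixed-)integer recourse model with that of its LP relaxation. The recourse matrix is integer. The right-hand side is the sum of a random vector with Lipschitz log-density and one independent uniform perturbation along each recourse and slack column. If the Lipschitz constant is at most δ ≤ 1 divided by a fixed polynomial in the dimensions and the largest subdeterminant, then the two Hessians agree up to a factor 1 ± δ, everywhere and for all sufficiently expensive costs. In particular, the integer model is convex. The hypothesis is met by an explicit distribution with independent components, whose scale is polynomial in the dimensions if the recourse matrix is totally unimodular and δ is fixed. For certain matrices with entries 0 and ±1, on the other hand, convexity requires exponentially large dispersion.

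## 1. Introduction

Our subject is the problem of minimizing $cx+\mathcal Q(x)$ over a polyhedron $X\subset\mathbb R^{n_1}$, where $\mathcal Q(x):=Q(Tx)$,

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\quad z\in\mathbb R^m,$$

and

$$v(s):=\min\{qy:\ Wy\ge s,\ y\in\mathbb R^{n_2}_+,\ y_j\in\mathbb Z\text{ for }j\in\mathcal I\},\quad s\in\mathbb R^m. \tag{1}$$

Taking $\mathcal I=\emptyset$ gives the convex functions $v^{LP}$, $Q^{LP}$ and $\mathcal Q^{LP}$.

The shape of $Q$ depends on the distribution of $\omega$. For one-dimensional simple integer recourse, $Q$ is convex precisely if $\omega$ is distributed as the sum of a uniform variable on a unit interval and an independent variable [7]. Van der Vlerk [15] carried the idea of modifying the distribution over to totally unimodular (TU) and general complete recourse, and compared the resulting α-approximations with $Q^{LP}$. They do not give the convex hull of $Q$ in general [11]. However, these and related approximations have uniform error bounds in terms of total variations of densities [11, 12, 1]; see also [8]. In another direction, pure integer value functions are convex extensible on the cosets of a suitable lattice [5, 9].

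The error bounds concern function values and are additive. They say nothing about curvature, which may be arbitrarily small in some directions and large in others. We ask whether a modification of the distribution can make integrality almost irrelevant for the curvature, and how large it must be. That is, we ask when

$$(1-\delta)\nabla^2Q^{LP}\preceq\nabla^2Q\preceq(1+\delta)\nabla^2Q^{LP}, \tag{2}$$

by which we mean that $Q-(1-\delta)Q^{LP}$ and $(1+\delta)Q^{LP}-Q$ are both convex on $\mathbb R^m$. We know of no earlier estimate of this kind for non-separable models.

Theorem 5.1 proves (2) for the distributions defined in Section 2. The dispersion required is polynomial in $m$, $n_2$, $1/\delta$ and the largest subdeterminant of $W$, and does not depend on $q$. Two examples show that bounded or normal distributions cannot give (2) in general, and that for independent components the dispersion must grow with $m$ even if $W$ is TU. Section 6 shows that the subdeterminants cannot be replaced by the entries of $W$.

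## 2. Assumptions

We assume that

(i) $W$ is integer, with all subdeterminants at most $\Delta\ge1$ in absolute value;

(ii) the recourse is complete and sufficiently expensive, so that $v$ is finite on $\mathbb R^m$;

(iii) $\mathbb E|\omega|<\infty$.

The TU case is $\Delta=1$. Put $n:=n_2+m\ge2$, and let $w_1,\dots,w_n$ be the columns of $\bar W:=(W,\,-I_m)$. For an index set $\sigma$, let $\bar W_\sigma$ consist of the corresponding columns. If $\bar W_\sigma$ is square and nonsingular, then by Cramer's rule

$$1\le|\det\bar W_\sigma|\le\Delta,\qquad |\bar W_\sigma^{-1}w_j|_\infty\le\Delta,\quad j=1,\dots,n. \tag{3}$$

Throughout, $u$ is uniformly distributed on $[0,1]^n$.

**Definition 2.1** *A probability density function (pdf) $f$ on $\mathbb R^m$ is ε-flat if*

$$f(s+tw_j)\le e^{\varepsilon|t|}f(s),\qquad s\in\mathbb R^m,\ t\in\mathbb R,\ j=1,\dots,n.$$

*A random vector is ε-dispersed if it is distributed as $\xi-\bar Wu$, where $\xi$ is independent of $u$ and has an ε-flat pdf.*

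For example, independent Laplace or logistic components with scale $\beta$ have an ε-flat joint pdf with $\varepsilon=m\Delta/\beta$. Both properties are preserved if an independent random vector is added. The slack columns contribute a uniform distribution on a unit cube, as in an α-approximation. The columns of $W$ contribute one further uniform variable each.

## 3. The value function

Write the constraints of (1) as $\bar Wy=s$, $y\in\mathbb R^n_+$. We now let $q\in\mathbb R^n$, allowing costs on the slack variables. By (ii), the dual feasible set

$$P:=\{\lambda:\ \lambda w_j\le q_j,\ j=1,\dots,n\}$$

is non-empty and bounded. In this section and the next we assume that $q$ is *generic*, meaning that no point of $P$ has more than $m$ tight constraints. This excludes only a subset of finitely many hyperplanes, and makes $P$ a simple $m$-dimensional polytope.

The set of constraints that are tight at a vertex is called a *basis*, and $\mathcal F$ denotes the family of all subsets of bases. Each $\rho\in\mathcal F$ determines a face

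$$P_\rho:=\{\lambda\in P:\ \lambda w_j=q_j,\ j\in\rho\}$$

of dimension $k:=m-|\rho|$. If $k\ge1$, its facets correspond to the indices in $J(\rho):=\{j\notin\rho:\rho\cup\{j\}\in\mathcal F\}$. For $j\in J(\rho)$, the width of $P_\rho$ in direction $w_j$ is

$$r_j:=q_j-\min_{\lambda\in P_\rho}\lambda w_j>0,$$

where we suppress the dependence on $\rho$.

A set $\tau\in\mathcal F$ with $|\tau|=m-1$ is called a *wall*. Define the row vector $a_\tau$ by $a_\tau s=\det(\bar W_\tau,s)$. Exactly two bases $\sigma_\pm=\tau\cup\{j_\pm\}$ contain $\tau$, and we label them so that $p_\pm:=\pm a_\tau w_{j_\pm}>0$. Their vertices satisfy $\lambda_+-\lambda_-=\ell_\tau a_\tau$ with $\ell_\tau>0$. We will measure curvature by the quadratic forms

$$N_\rho(d):=\sum_{\text{walls }\tau\supseteq\rho}\ell_\tau(a_\tau d)^2,\quad d\in\mathbb R^m.$$

The cones $\bar W_\sigma\mathbb R^\sigma_+$, with $\sigma$ a basis, are the maximal cones of the normal fan of $P$. On such a cone, the unique optimal LP solution $y(s)$ equals $\bar W_\sigma^{-1}s$, completed by zeros. It is continuous in $s$, so that (3) gives

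$$|y(s+tw_j)-y(s)|_\infty\le\Delta|t|. \tag{4}$$

For $\rho\in\mathcal F$, let $v_\rho$ be the value function obtained by dropping the constraints $y_j\ge0$, $j\in\rho$, while keeping integrality. These are the relaxations of Gomory [6] and Wolsey [16]. We have $v_\emptyset=v$, and $\lambda s\le v_\rho(s)\le v(s)$ for $\lambda\in P_\rho$. The first lemma is the proximity argument of Cook et al. [4].

**Lemma 3.1** *If $y_j(s)\ge n\Delta$ for all $j\in\rho$, then $v(s)=v_\rho(s)$. Moreover, $v-v^{LP}$ is bounded.*

PROOF. Let $y=y(s)$, and let $y'$ be feasible for the problem defining $v_\rho(s)$. Decompose $y'-y=\sum_t\mu_tg_t$ into at most $n$ circuits. Here $\mu_t>0$, and the $g_t$ are integer vectors in the kernel of $\bar W$, sign-compatible with $y'-y$, with $|g_t|_\infty\le\Delta$.

If component $j$ of $g_t$ is negative, then $y_j>0$. Hence $g_t$ is a feasible LP direction at $y$, and $qg_t\ge0$. The vector $y'':=y'-\sum_t\lfloor\mu_t\rfloor g_t$ therefore satisfies the equations and the integrality constraints, and $qy''\le qy'$. It lies componentwise between $y$ and $y'$, and $|y''-y|_\infty\le n\Delta$. Thus $y''\ge0$, which proves the first claim. The case $\rho=\emptyset$ gives $v\le v^{LP}+n\Delta|q|_1$. $\square$

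Next we bound the differences $D_jv_\rho(s):=v_\rho(s)-v_\rho(s-w_j)$ by widths.

**Lemma 3.2** *For $j\in\rho$ we have $D_jv_\rho=q_j$. For $j\in J(\rho)$ we have*

$$0\le q_j-D_jv_\rho\le\Delta r_j.$$

PROOF. Increasing $y_j$ by one shows that $D_jv_\rho\le q_j$. If $j\in\rho$, we may also decrease $y_j$ by one, so that equality holds.

Let $j\in J(\rho)$, and let $\sigma\supseteq\rho$ be the basis of a vertex minimizing $\lambda w_j$ over $P_\rho$. Then $j\notin\sigma$, and the optimality conditions give

$$-w_j=\sum_{l\in\sigma}\eta_lw_l,\qquad \eta_l\ge0\ \ (l\notin\rho),\qquad \sum_{l\in\sigma}q_l\eta_l=r_j-q_j. \tag{5}$$

With $p:=|\det\bar W_\sigma|$, the vector $p\eta$ is integer and can be added to any feasible solution. Hence $v_\rho(s-pw_j)\le v_\rho(s)+p(r_j-q_j)$, that is,

$$\sum_{t=0}^{p-1}\bigl(q_j-D_jv_\rho(s-tw_j)\bigr)\le pr_j.$$

All terms are non-negative and $p\le\Delta$. $\square$

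The following lemma converts widths into the form $N_\rho$. The edge lengths $\ell_\tau$ may differ by arbitrarily many orders of magnitude. It is essential that the constant does not depend on them, and that it grows by only a polynomial factor per dimension.

**Lemma 3.3** *Let $\rho\in\mathcal F$ with $k\ge1$. There is a set $B\subseteq J(\rho)$ of size $k$ such that $\bar W_{\rho\cup B}$ is nonsingular and every $d=\sum_{i\in\rho\cup B}d_iw_i$ satisfies*

$$\sum_{i\in B}r_id_i^2\le k^2(k+1)\,n^{k-1}\Delta^k\,N_\rho(d).$$

PROOF. Among the sets $B\subseteq J(\rho)$ of size $k$ for which $\bar W_{\rho\cup B}$ is nonsingular, choose one that minimizes $\sum_{i\in B}r_i$. Fix $i\in B$, and let $b$ be the row of $\bar W_{\rho\cup B}^{-1}$ with index $i$, so that $d_i=bd$. If $j\in J(\rho)$ and $bw_j\ne0$, then $j$ can replace $i$ in $B$, whence $r_j\ge r_i$.

The centroid of a $k$-dimensional convex body is at least a fraction $1/(k+1)$ of the width away from each supporting hyperplane [2]. So the centroid $\bar\lambda$ of $P_\rho$ satisfies $q_j-\bar\lambda w_j\ge r_j/(k+1)$ for $j\in J(\rho)$. Since $b\bar W_\rho=0$ and $|bw_j|\le\Delta$, it follows that

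$$\bar\lambda+\frac{r_i}{(k+1)\Delta}\,b\in P_\rho. \tag{6}$$

Among the edge vectors $\ell_\tau a_\tau$ of $P_\rho$, choose $\ell_1a_1,\dots,\ell_ka_k$ spanning a parallelepiped of maximal volume. Write $b=\sum_{l=1}^k\gamma_la_l$. We bound $\gamma_l$ in two ways.

By maximality, every edge vector is a combination of the chosen ones with coefficients in $[-1,1]$. A difference of two vertices is a signed sum of distinct edge vectors. Hence any difference of two points of $P_\rho$ is a combination of edge vectors with coefficients in $[-1,1]$. There are at most $\binom n{k-1}$ edges, so that (6) gives

$$|\gamma_l|\le(k+1)\Delta\,\frac{n^{k-1}}{(k-1)!}\,\frac{\ell_l}{r_i}.$$

On the other hand, the $k\times k$ matrix $(a_lw_j)_{l\le k,\,j\in B}$ is nonsingular, because the $a_l$ are independent and annihilate $\bar W_\rho$. Its entries are integers of absolute value at most $\Delta$, and $\gamma$ is a row of its inverse. Hence

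$$|\gamma_l|\le(k-1)!\,\Delta^{k-1}.$$

The product of the two bounds is $r_i\gamma_l^2\le(k+1)n^{k-1}\Delta^k\ell_l$. Therefore

$$r_id_i^2\le k\sum_{l=1}^kr_i\gamma_l^2(a_ld)^2\le k(k+1)n^{k-1}\Delta^kN_\rho(d).$$

Summing over $i\in B$ completes the proof. $\square$

## 4. Properties of the averaged value function

For $\rho\in\mathcal F$ define

$$\Phi_\rho(s):=\mathbb E_u[v_\rho(s-\bar Wu)],\qquad \Phi:=\Phi_\emptyset.$$

The function $v_\rho$ is a finite mixed-integer value function with a rational matrix. It is therefore lower semicontinuous (see e.g. [13]), and it is locally bounded by Lemma 3.1. Since $\bar Wu$ has a bounded pdf with compact support, $\Phi_\rho$ is continuous.

Let $\partial_d$ be the distributional derivative in direction $d$, and put $\partial_j:=\partial_{w_j}$. Differentiating an average over the segment $[0,w_j]$ in direction $w_j$ gives the difference $D_j$. This is the differentiation rule for box splines [3]. It yields

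$$\partial_i\Phi_\rho(s)=\mathbb E\Bigl[D_iv_\rho\Bigl(s-\sum_{j\ne i}u_jw_j\Bigr)\Bigr],\qquad
\partial_l\partial_i\Phi_\rho(s)=\mathbb E\Bigl[D_lD_iv_\rho\Bigl(s-\sum_{j\ne i,l}u_jw_j\Bigr)\Bigr]\quad(l\ne i). \tag{7}$$

**Lemma 4.1** *We have $\partial_j\Phi_\rho=q_j$ for $j\in\rho$. In particular, $\Phi_\rho$ is affine if $\rho$ is a basis. If $k\ge1$, then $\Phi_\rho$ has a Lipschitz gradient, and almost everywhere*

$$|\partial_d^2\Phi_\rho|\le L_kN_\rho(d),\qquad L_k:=k^4(k+1)\,n^{k-1}\Delta^{k+2}.$$

PROOF. The first claim follows from (7) and Lemma 3.2. These also give $|\partial_l\partial_i\Phi_\rho|\le\Delta r_i$ for $i\in J(\rho)$ and every $l\ne i$.

For the case $l=i$, use (5) with $j=i$. The terms with $l\in\rho$ vanish, so that

$$\partial_i^2\Phi_\rho=-\sum_{l\in\sigma\setminus\rho}\eta_l\,\partial_l\partial_i\Phi_\rho.$$

Here $i\notin\sigma$ and $|\eta_l|\le\Delta$. Thus, for all $i,l\in J(\rho)$,

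$$|\partial_l\partial_i\Phi_\rho|\le k\Delta^2\min\{r_i,r_l\}\le k\Delta^2\sqrt{r_ir_l}.$$

With $B$ as in Lemma 3.3, we obtain

$$|\partial_d^2\Phi_\rho|\le k\Delta^2\Bigl(\sum_{i\in B}\sqrt{r_i}\,|d_i|\Bigr)^2\le k^2\Delta^2\sum_{i\in B}r_id_i^2\le L_kN_\rho(d).$$

All second derivatives are therefore bounded functions, so the gradient is Lipschitz. $\square$

Put $R:=2n\Delta$. By (4) and Lemma 3.1,

$$\Phi=\Phi_\rho\quad\text{on the open set }\{s:\ y_j(s)>R\text{ for all }j\in\rho\}. \tag{8}$$

We do not claim that $\Phi_\tau$ is convex for a wall $\tau$. What we need is that its total curvature across the wall equals that of $v^{LP}$.

**Lemma 4.2** *For a wall $\tau$ we have $\Phi_\tau(s)=\lambda_-s+\chi(a_\tau s)$, where $\chi:\mathbb R\to\mathbb R$ has a Lipschitz derivative and*

$$|\chi''|\le2\Delta^3\ell_\tau,\qquad\int_{-p_-R}^{p_+R}\chi''(t)\,dt=\ell_\tau.$$

PROOF. By Lemma 4.1, $\Phi_\tau(s)-\lambda_-s$ is constant in the directions $w_j$, $j\in\tau$, which span the kernel of $a_\tau$. This gives the representation. The bound on $\chi''$ follows from $L_1=2\Delta^3$.

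If $s=\bar W_{\sigma_\pm}y$ with all components of $y$ greater than $R$, then $\Phi_\tau=\Phi=\Phi_{\sigma_\pm}$ near $s$ by (8). The gradient there is $\lambda_\pm$. Hence $\chi'=\ell_\tau$ on $(p_+R,\infty)$ and $\chi'=0$ on $(-\infty,-p_-R)$. $\square$

## 5. Curvature of the expected value function

In continuous recourse models, curvature is generated by the probability mass near the walls; this underlies the strong convexity results of Schultz [14]. We show that the same contribution dominates in the integer model. Points at which $k\ge2$ basic variables are small are charged to adjacent walls. Flatness then provides a factor $\varepsilon^{k-1}$, which outweighs the growth of $L_k$.

**Theorem 5.1** *Under the assumptions of Section 2, let $\omega$ be ε-dispersed, with*

$$\delta:=400\,\varepsilon\,m\,n^5\Delta^7\le1.$$

*Then (2) holds.*

PROOF. It suffices to consider generic $q$. Indeed, if generic cost vectors decrease componentwise to $q$, then the value functions decrease to $v$ and $v^{LP}$, and (2) passes to the limit by monotone convergence.

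Put $\kappa:=\varepsilon mn^5\Delta^7\le1/400$, and note that $\varepsilon mR\le\kappa/8$. Let $f$ be the pdf of $\xi$, and fix $z,d\in\mathbb R^m$. We have $Q(z)=\mathbb E[\Phi(\xi-z)]$, where $\Phi$ has bounded first and second derivatives. Hence $Q$ is twice continuously differentiable, with

$$\partial_d^2Q(z)=\int\partial_d^2\Phi(s)\,f(z+s)\,ds. \tag{9}$$

For $\rho\in\mathcal F$ define

$$\nu_\rho:=\int_{\mathbb R_+^\rho}f(z+\bar W_\rho y)\,dy,$$

with $\nu_\emptyset:=f(z)$. Flatness implies $\int_0^\infty f(s+tw_j)\,dt\ge f(s)/\varepsilon$, so that

$$\nu_\rho\le\varepsilon^{|\rho'|-|\rho|}\,\nu_{\rho'},\qquad\rho\subseteq\rho'\in\mathcal F. \tag{10}$$

These numbers are finite, since $\nu_\sigma\le1$ for every basis $\sigma$. We will compare (9) with

$$\mathcal H:=\sum_{\text{walls }\tau}\nu_\tau\ell_\tau(a_\tau d)^2.$$

The sets $A_\rho:=\{s:\ y_j(s)>R\text{ if and only if }j\in\rho\}$, $\rho\in\mathcal F$, partition $\mathbb R^m$. By (8), we may replace $\Phi$ by $\Phi_\rho$ on $A_\rho$. The set $A_\rho$ has one piece for each basis $\sigma\supseteq\rho$, and the pieces overlap in null sets. Such a piece consists of the points $\bar W_\rho y+\bar W_\sigma t$ with $y>0$, $t_j=R$ for $j\in\rho$, and $0\le t_j\le R$ for $j\in\sigma\setminus\rho$. For each such $t$, flatness gives

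$$e^{-\varepsilon mR}\nu_\rho\le\int_{\mathbb R_+^\rho}f(z+\bar W_\rho y+\bar W_\sigma t)\,dy\le e^{\varepsilon mR}\nu_\rho. \tag{11}$$

*Case $k=0$.* These sets contribute nothing to (9), by Lemma 4.1.

*Case $k=1$.* By Lemma 4.2, a wall $\tau$ contributes

$$(a_\tau d)^2\sum_\pm\int_0^R\chi''(\pm p_\pm t)\,g_\pm(t)\,p_\pm\,dt,$$

where $g_\pm(t)$ is the integral in (11) for $\sigma=\sigma_\pm$ and $t_{j_\pm}=t$. Replacing $g_\pm$ by $\nu_\tau$ gives exactly $\nu_\tau\ell_\tau(a_\tau d)^2$. Relative to this value, the error is at most

$$(e^{\varepsilon mR}-1)\cdot2\Delta^3\cdot2\Delta R\le32\,\varepsilon mn^2\Delta^6\le4\kappa.$$

So the total contribution of the walls differs from $\mathcal H$ by at most $4\kappa\mathcal H$.

*Case $k\ge2$.* At most $n^k/k!$ bases contain $\rho$. By (3), (11) and Lemma 4.1, the contribution of $A_\rho$ is in absolute value at most

$$e^{\varepsilon mR}\,\frac{n^k}{k!}\,\Delta R^kL_k\,\nu_\rho N_\rho(d).$$

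Each wall contains $\binom{m-1}{k-1}$ sets of size $m-k$. Thus (10) gives

$$\sum_{\rho\in\mathcal F:\,|\rho|=m-k}\nu_\rho N_\rho(d)\le\frac{(\varepsilon m)^{k-1}}{(k-1)!}\,\mathcal H.$$

Substituting $R$ and $L_k$, we find that all sets with $k\ge2$ together contribute at most

$$e^{\varepsilon mR}\,\kappa\mathcal H\sum_{k\ge2}c_k\,(\varepsilon mn^3\Delta^2)^{k-2},\qquad c_k:=\frac{2^kk^4(k+1)}{k!\,(k-1)!}.$$

Here $c_2=96$, $c_k\le c_3=216$ for $k\ge3$, and $\varepsilon mn^3\Delta^2\le1/400$. The expression is therefore at most $97\kappa\mathcal H$.

We conclude that

$$|\partial_d^2Q(z)-\mathcal H|\le101\kappa\mathcal H.$$

The quantity $\mathcal H$ does not depend on $\mathcal I$, so the same inequality holds for $Q^{LP}$. Consequently,

$$|\partial_d^2Q(z)-\partial_d^2Q^{LP}(z)|\le\frac{202\kappa}{1-101\kappa}\,\partial_d^2Q^{LP}(z)\le\delta\,\partial_d^2Q^{LP}(z).\qquad\square$$

We return to the first-stage variables. No rank condition on $T$ is needed. Part (c) below applies the gradient scheme for relatively smooth functions [10]. Each step uses one exact gradient of $\mathcal Q$ and solves one continuous recourse problem with adjusted first-stage costs.

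**Corollary 5.1** *Under the assumptions of Theorem 5.1, the following hold.*

*(a) The functions $\mathcal Q$ and $\mathcal Q^{LP}$ satisfy (2) on $\mathbb R^{n_1}$, and $\mathcal Q$ is convex and differentiable.*

*(b) If $q\ge0$ in (1), then $\mathcal Q^{LP}\le\mathcal Q\le(1+\delta)\mathcal Q^{LP}$.*

*(c) Let $X$ be compact, let $x^\star$ minimize $F(x):=cx+\mathcal Q(x)$ over $X$, and let $x^0\in X$. Choose*

$$x^{t+1}\in\operatorname*{argmin}_{x\in X}\ \bigl(c+\nabla\mathcal Q(x^t)-(1+\delta)\nabla\mathcal Q^{LP}(x^t)\bigr)x+(1+\delta)\mathcal Q^{LP}(x).$$

*Then $F(x^t)-F(x^\star)\le(2\delta)^t\,\mathcal D(x^\star,x^0)$ for $t\ge1$, where*

$$\mathcal D(x,x'):=\mathcal Q^{LP}(x)-\mathcal Q^{LP}(x')-\nabla\mathcal Q^{LP}(x')(x-x').$$

PROOF. (a) Composition with $T$ preserves convexity. The function $Q^{LP}$ is differentiable because $\omega$ has a pdf. The convex functions $Q$ and $(1+\delta)Q^{LP}-Q$ have a differentiable sum, so both are differentiable.

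(b) Let $\mathbf 1$ be the vector of ones. Along $z+t\mathbf 1$, the convex function $(1+\delta)Q^{LP}-Q$ tends to zero as $t\to\infty$. It is therefore non-negative.

(c) The point $x^{t+1}$ minimizes

$$F_t(x):=F(x^t)+\nabla F(x^t)(x-x^t)+(1+\delta)\mathcal D(x,x^t).$$

By (a), $F\le F_t\le F+2\delta\mathcal D(\cdot,x^t)$. Optimality gives $F_t(x^\star)\ge F_t(x^{t+1})+(1+\delta)\mathcal D(x^\star,x^{t+1})$. Hence

$$F(x^{t+1})-F(x^\star)+(1+\delta)\mathcal D(x^\star,x^{t+1})\le2\delta\,\mathcal D(x^\star,x^t),$$

and the claim follows by induction. $\square$

Definition 2.1 refers to the columns of $W$. Nevertheless, a single product distribution serves all recourse matrices with given $m$, $n$ and $\Delta$. Consider the pdf

$$g(t):=C\left(\frac{\sin^2t+\sinh^21}{1+t^2}\right)^2,\quad t\in\mathbb R,$$

where $C$ is a normalizing constant. It has finite variance.

**Corollary 5.2** *There is an absolute constant $K$ with the following property. Let $\omega=\omega^0+\beta\zeta$, where $\omega^0,\zeta_1,\dots,\zeta_m$ are independent, $\omega^0$ is any integrable random vector, and each $\zeta_i$ has pdf $g$. Under the assumptions of Section 2, if $0<\delta\le1$ and*

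$$\beta\ge K\,m^2n^5\Delta^8/\delta,$$

*then (2) holds.*

PROOF. With $S(t):=(\sin t)/t$ we have $g(t)=C\,S(t+\mathrm i)^2S(t-\mathrm i)^2$, which is an entire function. For complex $t$ we have $|S(t)|\le2e^{|\operatorname{Im}t|}/(1+|t|)$, and for real $t$ we have $g(t)\ge C(1+|t|)^{-4}$. Hence, on the circle of radius $p$ around a real point $t$,

$$|g|\le\bigl(2(p+2)e^{p+1}\bigr)^4g(t).$$

Cauchy's estimate on this circle gives $|g^{(p)}(t)|\le K_0^p\,g(t)$ for all $p\ge1$, with an absolute constant $K_0$. Take $K:=800K_0$.

Let $h$ be the pdf of $\beta\zeta$, and put $\eta:=K_0m\Delta/\beta\le1/(4n)$. Then $|\partial_{j_1}\cdots\partial_{j_p}h|\le\eta^ph$ for all choices of indices. The Taylor series of $\psi(t):=t/(e^t-1)$ has constant term 1, and all its coefficients are at most 1 in absolute value. So the series

$$f:=\psi(\partial_1)\cdots\psi(\partial_n)h$$

converges absolutely and locally uniformly, together with all its derivatives. Since $(1-\eta)^{-n}\le4/3$,

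$$|f-h|\le\tfrac13h,\qquad|\partial_{j_1}\cdots\partial_{j_p}f|\le\tfrac43\eta^ph.$$

In particular, $f>0$ and $|\partial_jf|\le2\eta f$.

By these bounds and Taylor's formula, averaging over the points $s+tw_j$, $0\le t\le1$, acts as the series $\sum_{p\ge0}\partial_j^p/(p+1)!$, which is the inverse of $\psi(\partial_j)$. Therefore $\mathbb E[f(s+\bar Wu)]=h(s)$. Integration shows that $f$ is a pdf. Thus $\beta\zeta$, and hence $\omega$, is $2\eta$-dispersed. Since $800\eta mn^5\Delta^7\le\delta$, Theorem 5.1 applies. $\square$

**Example 1.** Let $m=1$ and $v(s)=\lceil s\rceil^+$. Let $\omega=\xi-u_1+u_2$, where $\xi$ has pdf $\frac\varepsilon2e^{-\varepsilon|s|}$. Since $\mathbb E\lceil s-u_1\rceil^+=s^+$, we have

$$Q(z)=\mathbb E(\xi+u_2-z)^+,\qquad Q^{LP}(z)=\mathbb E[Q(z+u_1)].$$

For $z>1$, both are multiples of $e^{-\varepsilon z}$, with ratio $\varepsilon/(1-e^{-\varepsilon})\ge1+\varepsilon/2$. So the linear dependence of $\delta$ on $\varepsilon$ in Theorem 5.1 cannot be improved.

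Now let $\omega$ be any random variable for which (2) holds in this model. The proof of Corollary 5.1(b) gives, for almost all $z$,

$$-(Q^{LP})'(z)=\Pr\{\omega>z\}\le Q(z)\le(1+\delta)Q^{LP}(z).$$

Thus $\mathbb E(\omega-z)^+$ decays at most exponentially. No bounded or normal distribution satisfies (2) here, however large its variance. $\blacksquare$

**Example 2.** Let $m\ge2$, and take the TU matrix $W=\mathbf 1$ with $q=1$, so that

$$v(s)=\max\{0,\lceil s_1\rceil,\dots,\lceil s_m\rceil\}.$$

The case $m=2$ is Example 2 of [15]. Suppose that $Q$ is convex. Letting $t\to\infty$ through the integers in $Q(z-t\mathbf 1)-t$, we obtain the convex function

$$Q_\infty(z):=\mathbb E\max_i\lceil\omega_i-z_i\rceil=\sum_{k\in\mathbb Z}\bigl(1_{\{k\ge0\}}-\Pr\{\omega\le z+k\mathbf 1\}\bigr).$$

The identity $Q_\infty(z+t\mathbf 1)=Q_\infty(z)-t$ holds for integer $t$, and hence by convexity for real $t$. Taking alternating sums over the corners of a half-open box $A$, we see that $\sum_k\Pr\{\omega\in A+k\mathbf 1\}$ is unchanged when $A$ is translated along $\mathbf 1$. So $\omega$ and $\omega+t\mathbf 1$ have the same distribution modulo $\mathbb Z\mathbf 1$. It follows that

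$$\mathbb E\,e^{\mathrm i\theta\omega}=0\quad\text{whenever }\theta_1+\dots+\theta_m=2\pi.$$

In Definition 2.1, these zeros are supplied by the uniform perturbation along the column $\mathbf 1$.

Suppose in addition that the components of $\omega$ are independent. Then one of their characteristic functions vanishes at $2\pi/m$, so that $\mathbb E|\omega_i-\mathbb E\omega_i|\ge m/(2\pi)$ for some $i$. The scale in Corollary 5.2 must therefore grow at least linearly with $m$. Moreover, the components cannot all be bounded, since each characteristic function would then have only countably many zeros. $\blacksquare$

## 6. Recourse matrices with large subdeterminants

For TU matrices, dispersion of polynomial size suffices for convexity. This is a consequence of small subdeterminants, and not merely of small entries.

**Theorem 6.1** *For every integer $p\ge0$ there is a pure integer recourse model with $m=4p+6$ and $W\in\{0,\pm1\}^{m\times2m}$, with complete and sufficiently expensive recourse, such that every integrable $\omega$ for which $Q$ is convex satisfies*

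$$\mathbb E|\omega-\mathbb E\omega|_1\ge\frac{2^p}{864}-2.$$

PROOF. Put $r:=2p+1$, $M:=2^p$ and $H:=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so that $H^r=MH$. The variables are $y^+,y^-\in\mathbb Z^2_+$ and $y^0,\dots,y^r\in\mathbb Z^2$, the latter written as differences of non-negative vectors. The constraints are

$$y^t-Hy^{t-1}\ge s^t\quad(t=1,\dots,r),\qquad y^+-y^r\ge s^+,\qquad y^-+y^r\ge s^-,$$

and the cost is

$$\mathbf 1'(y^++y^-)+2^r\sum_{t=1}^r\mathbf 1'(y^t-Hy^{t-1}).$$

Keeping $y^0$ and the other surpluses fixed, removing one unit of surplus from one of the first $2r$ constraints saves $2^r$. It moves $y^r$ by at most $2^{r-1}$ in the 1-norm, and so raises the minimal cost of $y^\pm$ by at most $2^r$. We may therefore assume that $y^t=Hy^{t-1}+\lceil s^t\rceil$. With $\Gamma:=MH\mathbb Z^2$ and $o:=\sum_tH^{r-t}\lceil s^t\rceil$, this gives

$$v(s)=2^r\sum_{t=1}^r\mathbf 1'\lceil s^t\rceil+\min_{y\in o+\Gamma}\sum_{i=1}^2\bigl(\lceil s_i^++y_i\rceil^++\lceil s_i^--y_i\rceil^+\bigr). \tag{12}$$

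In particular, $v$ is finite.

For $b\in\mathbb R^2_+$ and $\theta\in\mathbb R^2$, define $z(b,\theta)$ by $z^t=0$ and $z^\pm=\mathbb E\omega^\pm+b\pm\theta$. Put $Y:=|\omega-\mathbb E\omega|_1$. At $s=\omega-z(b,\theta)$, the minimum in (12) equals $\phi_b(\theta-o)$ plus an error in $[-Y,Y+4]$, where

$$\phi_b(\theta):=\min_{y\in\Gamma}\sum_{i=1}^2(|y_i-\theta_i|-b_i)^+.$$

Let $G(b)$ be the average of $\phi_b$ over $[0,2M]^2$. By periodicity, the shift $o$ does not affect this average. Hence the average of $Q(z(b,\theta))$ over $\theta\in[0,2M]^2$ equals a constant plus $G(b)$ plus an error in $[-\mathbb EY,\mathbb EY+4]$. If $Q$ is convex, this average is convex in $b$, and so

$$G\Bigl(\frac{b+b'}2\Bigr)-\frac{G(b)+G(b')}2\le2\,\mathbb EY+4. \tag{13}$$

The function $\phi_b$ is the 1-norm distance to the union of the rectangles with half-sides $b_1,b_2$ centered at the points of $\Gamma$. The lattice $\Gamma/M$ consists of the integer points with even coordinate sum. Let $b_i=M(1-t_i)$ with $0\le t_1\le t_2\le1/2$. After scaling by $1/M$, the uncovered set consists of open rectangles with half-sides $t_1,t_2$, centered at the integer points with odd coordinate sum. There is one such rectangle per area 2, so that

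$$G(b)=\frac M2\int_0^{t_1}4(t_1-t)(t_2-t)\,dt=M\Bigl(t_1^2t_2-\frac{t_1^3}3\Bigr).$$

At $(t_1,t_2)=(\frac13,\frac13)$ and $(\frac16,\frac12)$, this equals $2M/81$ and $M/81$, respectively. At the midpoint $(\frac14,\frac5{12})$ it equals $M/48$. Thus (13) gives $M/432\le2\,\mathbb EY+4$. $\square$

## 7. Summary and conclusions

For complete and sufficiently expensive recourse with an integer matrix and an ε-dispersed right-hand side, the integer model has the curvature of its LP relaxation up to a relative error $400\,\varepsilon mn^5\Delta^7$, provided this number is at most 1. The estimate holds at every point and in every direction, and it does not depend on the costs or on which variables are integer. It implies convexity, a multiplicative bound on the integrality gap for non-negative costs, and, for $\delta<1/2$ and compact $X$, geometric convergence of a sequence of continuous recourse problems. Polynomial dispersion suffices for TU recourse, whereas matrices with entries 0 and ±1 may need exponential dispersion.

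We have not optimized the polynomial, and it is too large for direct numerical use. For TU recourse with independent components, a wide gap remains between Corollary 5.2 and the linear lower bound of Example 2. We also do not know whether, in the TU case, the perturbation $\bar Wu$ alone already makes $Q$ convex. By Theorem 6.1, it does not for general recourse matrices.

## References

[1] E.R. van Beesten and W. Romeijnders. Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. arXiv:2206.01605, 2022.

[2] T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper.* Springer, Berlin, 1934.

[3] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines.* Springer, New York, 1993.

[4] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.*, 34:251–264, 1986.

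[5] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

[6] R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.*, 2:451–558, 1969.

[7] W.K. Klein Haneveld, L. Stougie, and M.H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Math. Program.*, 108:435–473, 2006.

[8] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[9] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[10] H. Lu, R.M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28:333–354, 2018.

[11] W. Romeijnders, M.H. van der Vlerk, and W.K. Klein Haneveld. Convex approximations for totally unimodular integer recourse models: a uniform error bound. *SIAM J. Optim.*, 25:130–158, 2015.

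[12] W. Romeijnders, R. Schultz, M.H. van der Vlerk, and W.K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.*, 26:426–447, 2016.

[13] R. Schultz. Continuity properties of expectation functions in stochastic integer programming. *Math. Oper. Res.*, 18:578–589, 1993.

[14] R. Schultz. Strong convexity in stochastic programs with complete recourse. *J. Comput. Appl. Math.*, 56:3–22, 1994.

[15] M.H. van der Vlerk. Convex approximations for complete integer recourse models. *Math. Program.*, 99:297–310, 2004. Numbering refers to the preprint of 3 April 2002.

[16] L.A. Wolsey. Extensions of the group theoretic approach in integer programming. *Management Sci.*, 18:74–83, 1971.
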